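\documentclass[runningheads]{llncs}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathcal{U}}

\begin{document}
\title{A Pigeonhole Proof that Monomial and Linear Arithmetic Constraints Are in NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Pigeonhole Proof for Monomial and Linear Constraints}
\institute{}
\maketitle

\begin{abstract}
Raya, Hamza and Kun\v{c}ak showed that linear arithmetic over the non-negative
integers remains NP-complete when it is conjoined with inequalities that are
either all of the form $x \le y^n$ or all of the form $x \ge y^n$, and that
this holds even if the linear part is given in solved form. We give a short
proof of their theorem, with exponents written in binary. Both upper bounds
follow from one application of the pigeonhole principle, and use no result on
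semilinear sets or integer programming. We also recover the application to
finite sets with cardinalities (QFBAPA) and top-level image constraints
$S = f[P^n]$, each having its own function symbol.
\end{abstract}

\section{Introduction}

Counting arguments turn many questions about sets and functions into questions
about integers. Boolean operations on sets give linear constraints, whereas a
function of several arguments gives products: the image of $P^n$ has at most
$|P|^n$ elements~\cite{givan,yessenov}. Raya, Hamza and
Kun\v{c}ak~\cite{raya22,raya23} proved that linear arithmetic stays in NP when
it is conjoined with inequalities $x \le y^n$, and also when it is conjoined
with inequalities $x \ge y^n$. The purpose of this paper is to give an
elementary proof of both facts.

\noindent\textbf{Prequadratic constraints.}
Givan, McAllester, Witty and Kozen~\cite{givan} studied the more general atoms
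$x \le yz$. They placed satisfiability in NEXPTIME and conjectured that it is
in NP. A recent preprint of Cantone~\cite{cantone} shows that the problem is
NEXPTIME-complete, so the theorem does not extend to these atoms. Nor can the
two directions be mixed, since together they define squaring and hence lead to
Hilbert's tenth problem (see~\cite{raya22}).

\noindent\textbf{(Non-)convexity.}
The inequalities $x \ge y^n$ are convex. Tarasov and Khachiyan~\cite{tarasov}
obtained an NP bound for convex Diophantine inequalities of fixed degree, but
here the degrees belong to the input. The inequalities $x \le y^n$ are
non-convex for $n \ge 2$. The two classes behave differently: the second has
solutions of polynomial length whenever it has any, and the first does not.

\noindent\textbf{The earlier proof and the present one.}
The proof we compare with is that of the preprint~\cite{raya22}, the version
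available to us. It guesses an ordering of the variables, writes the solutions
of the linear part as a semilinear set with bounded
generators~\cite{ginsburg,pottier}, reduces the number of generators by the
integer Carath\'eodory theorem~\cite{shmonin}, and sorts them into a staircase
matrix. Each class then receives its own analysis of that matrix, with binomial
estimates, case distinctions and an inductive construction.

We replace all of this by one observation. If $A\bm{x} = \bm{b}$ and the
largest coordinate $N$ of $\bm{x}$ is large, then one can subtract from
$\bm{x}$ a short non-negative vector of the kernel of $A$ so that every
coordinate that changes stays above $\sqrt N$. Such a coordinate is too large
to be the base $y$ of a true inequality $x \ge y^n$, and it is large enough to
make any inequality $x \le y^n$ true. These two remarks give the two upper
bounds. Not even the NP bound for integer programming~\cite{gathen,papa} is
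assumed; it is the case with no monomials.

\noindent\textbf{Origin of the ideas.}
Finding a kernel vector from two partial sums that coincide is a known device.
Eisenbrand and Weismantel~\cite{weismantel} and Eisenbrand, Hunkenschr\"oder
and Klein~\cite{klein} use it together with the Steinitz lemma. We instead
round multiples of the solution, as in Dirichlet's approximation theorem, which
also controls the support of the kernel vector. Satisfying a non-linear
inequality by moving far along a recession direction is a standard step in
convex programming, and it appears in~\cite{givan} and in the convex case
of~\cite{raya22}. The theorems are those of~\cite{raya22}. What we contribute
is the $\sqrt N$ threshold of Lemma~\ref{lem:main} and the proofs it allows.

\noindent\textbf{Organization of the paper.}
Section~\ref{sec:background} fixes notation and proves the lemma.
Sections~\ref{sec:more} and~\ref{sec:less} give the upper bounds for
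$x \ge y^n$ and for $x \le y^n$. Section~\ref{sec:hard} gives the lower bounds
with a solved linear part, Section~\ref{sec:logic} treats function images, and
Section~\ref{sec:conclusion} concludes.

\section{Background and Main Lemma}
\label{sec:background}

\subsection{Definitions and standard form}

Variables range over $\N = \{0,1,2,\ldots\}$. All constants, including
exponents, are written in binary. Vectors are set in bold, and inequalities and
floors apply to them coordinatewise.

\begin{definition}
A linear arithmetic formula is a Boolean combination of atoms
$c_1x_1 + \cdots + c_dx_d \le c_0$ with integer coefficients. A
more-than-monomial constraint is a conjunction $F \land Q$, where $F$ is a
linear arithmetic formula and $Q$ is a conjunction of atoms $x_k \ge x_j^n$. A
less-than-monomial constraint is defined in the same way with atoms
$x_k \le x_j^n$. The exponent $n \in \N$ may vary from atom to atom.
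\end{definition}

Atoms with $n \le 1$ are linear, so we move them into $F$. An NP procedure can
then guess truth values for the atoms of $F$ that make $F$ true, rewrite each
false atom $t \le c$ as $-t \le -c-1$, and add a slack variable to each linear
inequality. The input is satisfiable if and only if some guess gives a
satisfiable system. It therefore suffices to consider the \emph{standard form}
\[
A\bm{x} = \bm{b} \;\land\; Q, \qquad \bm{x} \in \N^d,
\]
where $A \in \Z^{m \times d}$, $\bm{b} \in \Z^m$, and all exponents in $Q$ are
at least $2$. We treat $Q$ as a set of atoms, and call a solution
\emph{minimal} if the sum of its coordinates is least possible.

Let $M$ be the sum of the absolute values of all entries of $A$ and $\bm{b}$,
and put
\[
C = (2M+1)^m .
\]
This number has polynomially many bits and does not depend on $Q$.

A given vector can be checked against $Q$ in polynomial time. Indeed, to
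compare $u$ with $v^n$, note that $v^n = v$ if $v \le 1$. If $v \ge 2$, compute
$v, v^2, \ldots$ and stop on reaching $v^n$ or exceeding $u$, which takes
$O(\log(u+2))$ multiplications.

\subsection{Shortening a Large Solution}

\begin{lemma}\label{lem:main}
Let $\bm{x} \in \N^d$ satisfy $A\bm{x} = \bm{b}$, and suppose that
$N = \max_i x_i > 4C^2$. Then there is a non-zero
$\bm{r} \in \{0,\ldots,C\}^d$ with $A\bm{r} = \bm{0}$ such that, for every $j$,
\begin{equation}\label{eq:main}
r_j > 0 \quad\Longrightarrow\quad x_j - r_j > \sqrt{N}.
\end{equation}
In particular, $\bm{x} - \bm{r} \in \N^d$ solves the linear system and has a
smaller sum than $\bm{x}$.
\end{lemma}

\begin{proof}
For $t = 0,\ldots,C$ let $\bm{u}^t = \lfloor \frac{t}{N}\bm{x} \rfloor$. The
integer vector
\[
A\bm{u}^t = \tfrac{t}{N}\,\bm{b} - A\bigl(\tfrac{t}{N}\bm{x} - \bm{u}^t\bigr)
\]
lies in $[-M,M]^m$, because $t/N$ and all entries of
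$\frac{t}{N}\bm{x} - \bm{u}^t$ lie in $[0,1]$. This cube has only $C$ integer
points, so $A\bm{u}^s = A\bm{u}^t$ for some $s < t$. Put
$\bm{r} = \bm{u}^t - \bm{u}^s$. Then $A\bm{r} = \bm{0}$, and
$\bm{r} \ne \bm{0}$ since $r_i = t-s$ when $x_i = N$. Moreover,
\[
0 \le r_j \le \tfrac{C}{N}\,x_j \le C \qquad\text{for every } j .
\]
If $r_j \ge 1$, this gives $x_j \ge N/C > 2\sqrt N$, while
$r_j \le C < \sqrt N$. \qed
\end{proof}

\section{Convex Monomials}
\label{sec:more}

In this case a solution may be too long to guess. As noted in~\cite{raya22},
the system $x_1 = 2$, $x_{i+1} \ge x_i^2$ ($1 \le i < d$) forces
$x_d \ge 2^{2^{d-1}}$. Our procedure therefore discards atoms that can always
be satisfied afterwards, until what remains has a small solution.

Call $\bm{r} \in \N^d$ \emph{free} for $Q$ if $A\bm{r} = \bm{0}$ and $r_j = 0$
for every atom $x_k \ge x_j^n$ of $Q$. Let $Q_{\bm{r}}$ consist of the atoms
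$x_k \ge x_j^n$ of $Q$ with $r_k = 0$.

\begin{theorem}\label{thm:more}
The satisfiability problem for more-than-monomial constraints belongs to NP.
\end{theorem}

\begin{proof}
Given $A\bm{x} = \bm{b} \land Q$ in standard form, choose one of two steps
non-deterministically.
\begin{enumerate}
\item Guess $\bm{x} \in \{0,\ldots,4C^2\}^d$. Accept if it is a solution, and
reject otherwise.
\item Guess $\bm{r} \in \{0,\ldots,C\}^d$. If $\bm{r}$ is free for $Q$ and
$Q_{\bm{r}} \ne Q$, start again with $Q_{\bm{r}}$ in place of $Q$. Reject
otherwise.
\end{enumerate}
There are at most $|Q|+1$ rounds and $C$ never changes, so the running time is
polynomial.

\emph{Soundness.} Suppose that $\bm{r}$ is free for $Q$ and that $\bm{y}$
solves $A\bm{x} = \bm{b} \land Q_{\bm{r}}$. Adding $\lambda\bm{r}$ to $\bm{y}$,
with $\lambda \in \N$, preserves the linear system and the atoms of
$Q_{\bm{r}}$. In every other atom of $Q$ it fixes the right side and raises the
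left side by at least $\lambda$. So $\bm{y} + \lambda\bm{r}$ solves
$A\bm{x} = \bm{b} \land Q$ for large $\lambda$. Working backwards through an
accepting run, we obtain a solution of the input.

\emph{Completeness.} We use induction on $|Q|$. Let $\bm{x}$ be a minimal
solution and $N = \max_i x_i$. If $N \le 4C^2$, step~1 can accept. Otherwise
take $\bm{r}$ from Lemma~\ref{lem:main}. For each atom $x_k \ge x_j^n$ we have
$x_j^2 \le x_k \le N$, so $r_j = 0$ by~\eqref{eq:main}. Thus $\bm{r}$ is free.
If $Q_{\bm{r}} = Q$, then $\bm{r}$ vanishes on all variables of $Q$, and
$\bm{x} - \bm{r}$ is a smaller solution, which is impossible. So step~2 can
pass to $Q_{\bm{r}}$. The new system is still solved by $\bm{x}$ and has fewer
atoms, so it has an accepting run. \qed
\end{proof}

In the example above, the unit vectors of $x_d, x_{d-1}, \ldots, x_2$ remove
the atoms one at a time, and step~1 then accepts $(2,0,\ldots,0)$.

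\section{Non-Convex Monomials}
\label{sec:less}

Here the lemma bounds the solution itself.

\begin{theorem}\label{thm:less}
A satisfiable less-than-monomial constraint in standard form has a solution in
$\{0,\ldots,4C^2\}^d$. Hence the satisfiability problem for less-than-monomial
constraints belongs to NP.
\end{theorem}

\begin{proof}
Let $\bm{x}$ be a minimal solution and suppose that $N = \max_i x_i > 4C^2$.
Take $\bm{r}$ from Lemma~\ref{lem:main} and put $\bm{y} = \bm{x} - \bm{r}$.
Consider an atom $x_k \le x_j^n$ of $Q$.
\begin{itemize}
\item If $r_j = 0$, then $y_k \le x_k \le x_j^n = y_j^n$.
\item If $r_j > 0$, then $y_k \le N < y_j^2 \le y_j^n$ by~\eqref{eq:main}.
\end{itemize}
So $\bm{y}$ is a smaller solution, a contradiction. An NP procedure thus
guesses a vector in $\{0,\ldots,4C^2\}^d$ and checks it. \qed
\end{proof}

\section{Hardness with a Solved Linear Part}
\label{sec:hard}

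The linear part is \emph{solved} if its solutions are given as
$\bm{a} + \sum_{i=1}^K \alpha_i \bm{g}^i$, where
$\bm{a}, \bm{g}^1, \ldots, \bm{g}^K \in \N^d$ are listed in the input and the
$\alpha_i$ range over $\N$. In~\cite{raya22}, hardness in this setting is
obtained by simulating Boolean circuits. We use EXACT COVER, which is
NP-complete~\cite{karp}: given subsets $S_1,\ldots,S_K$ of $\{1,\ldots,e\}$,
decide whether some subfamily covers every element exactly once.

\begin{theorem}\label{thm:hard}
Satisfiability is NP-complete for more-than-monomial constraints and for
less-than-monomial constraints. This remains true if the linear part is solved
and all exponents equal $2$.
\end{theorem}

\begin{proof}
Membership follows from Theorems~\ref{thm:more} and~\ref{thm:less}, treating
the $\alpha_i$ as further variables. For hardness, take the solved linear part
\[
x_0 = 1, \qquad
x_u = \sum_{i \,:\, u \in S_i} \alpha_i \quad (1 \le u \le e).
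\]
For each $u \ge 1$, add $x_u \ge x_0^2$ and $x_0 \ge x_u^2$ in the first case,
or $x_u \le x_0^2$ and $x_0 \le x_u^2$ in the second. Either pair says that
$x_u = 1$. In any solution, the sets $S_i$ with $\alpha_i > 0$ therefore form
an exact cover. Conversely, the indicator vector of an exact cover is a
suitable choice of $(\alpha_1,\ldots,\alpha_K)$. \qed
\end{proof}

\section{Consequences for Sets with Cardinalities}
\label{sec:logic}

A QFBAPA formula~\cite{rinard} speaks about integers and subsets of a finite
universe $\U$. Its set terms are built from set variables, $\emptyset$ and $\U$
by Boolean operations. Its atoms are inclusions and equalities of set terms,
and linear comparisons and divisibilities by constants of integer terms, which
may contain cardinalities $|B|$ of set terms.

We follow the reduction of Kun\v{c}ak and Rinard~\cite{rinard}. It uses the
following case of a theorem of Eisenbrand and Shmonin~\cite{shmonin}, which is
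needed only in this section: for $e \ge 1$, a non-negative integer combination
of vectors from a set $X \subseteq \{0,1\}^e$ is also such a combination of at
most $2e\log_2(4e)$ vectors from $X$.

\begin{corollary}\label{cor:images}
Satisfiability is NP-complete for conjunctions of a QFBAPA formula with atoms
$S = f[P^n]$, where $S$ and $P$ are set variables, $n \ge 1$, and each function
symbol $f \colon \U^n \to \U$ occurs only once.
\end{corollary}

\begin{proof}
Hardness is clear, since the Boolean structure is unrestricted. A function $f$
with $S = f[P^n]$ exists if and only if $|S| \le |P|^n$ and $S$ is non-empty
whenever $P$ is. Replace each image atom by these conditions. Express
inclusions and equalities of sets by conditions $|B| = 0$, integers as
differences of non-negative variables, and divisibilities by means of fresh
quotients and remainders. Sets now occur only through the cardinalities of some
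terms $B_1,\ldots,B_e$.

For a Venn region $\rho$ of the set variables, let $\bm{v}_\rho \in \{0,1\}^e$
record which $B_i$ contain it. Then
$(|B_1|,\ldots,|B_e|) = \sum_\rho |\rho|\,\bm{v}_\rho$, and any choice of sizes
$|\rho| \in \N$ is realized by finite sets. By the cited theorem, we may assume
that at most $2e\log_2(4e)$ regions are non-empty. Guess them, and introduce
variables for their sizes and for the $|B_i|$. The result is a
less-than-monomial constraint of polynomial size, and Theorem~\ref{thm:less}
applies. \qed
\end{proof}

\begin{remark}
The corollary also holds if all the image atoms are replaced by atoms
$S = f^{-1}[P^n]$, with each $f \colon \U \to \U^n$ again occurring once. Such
an $f$ must send $S$ into $P^n$ and $\U \setminus S$ into $\U^n \setminus P^n$.
It exists exactly when $P = \emptyset$ implies $S = \emptyset$ and $P = \U$
implies $S = \U$, which is a QFBAPA condition. The inequality $|S| \ge |P|^n$
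used in~\cite{raya22} is the additional condition for $f$ to take every value
in $P^n$. If this is required, the same proof goes through with
Theorem~\ref{thm:more}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Both NP bounds of Raya, Hamza and Kun\v{c}ak come from one property of linear
systems: a large solution can be shortened while changing only coordinates that
stay above the square root of its maximum. For $x \le y^n$ the shortened vector
is again a solution. For $x \ge y^n$ it is either a solution, or the direction
of shortening shows that some atom can be discarded. The exponents enter these
arguments only through the inequality $y^n \ge y^2$, so the bound on the
guessed numbers depends on the linear part alone.

\begin{thebibliography}{99}

\bibitem{cantone}
Cantone, D.: Prequadratic Diophantine satisfiability is NEXPTIME-complete.
arXiv:2612.34346 (2026)

\bibitem{klein}
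Eisenbrand, F., Hunkenschr\"oder, C., Klein, K.-M.: Faster algorithms for
integer programs with block structure. In: ICALP (2018). arXiv:1802.06289

\bibitem{shmonin}
Eisenbrand, F., Shmonin, G.: Carath\'eodory bounds for integer cones.
Oper. Res. Lett. \textbf{34}(5), 564--568 (2006)

\bibitem{weismantel}
Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for
integer programming using the Steinitz lemma. ACM Trans. Algorithms
\textbf{16}(1) (2020). arXiv:1707.00481

\bibitem{gathen}
von zur Gathen, J., Sieveking, M.: A bound on solutions of linear integer
equalities and inequalities. Proc. Amer. Math. Soc. \textbf{72}(1), 155--158
(1978)

\bibitem{ginsburg}
Ginsburg, S., Spanier, E.H.: Semigroups, Presburger formulas, and languages.
Pacific J. Math. \textbf{16}(2), 285--296 (1966)

\bibitem{givan}
Givan, R., McAllester, D., Witty, C., Kozen, D.: Tarskian set constraints.
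Inf. Comput. \textbf{174}(2), 105--131 (2002)

\bibitem{karp}
Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of
Computer Computations, pp. 85--103. Plenum (1972)

\bibitem{rinard}
Kun\v{c}ak, V., Rinard, M.: Towards efficient satisfiability checking for
Boolean algebra with Presburger arithmetic. In: CADE-21 (2007)

\bibitem{papa}
Papadimitriou, C.H.: On the complexity of integer programming. J. ACM
\textbf{28}(4), 765--768 (1981)

\bibitem{pottier}
Pottier, L.: Minimal solutions of linear Diophantine systems: bounds and
algorithms. In: RTA (1991)

\bibitem{raya22}
Raya, R., Hamza, J., Kun\v{c}ak, V.: NP decision procedure for monomial and
linear arithmetic constraints. arXiv preprint (August 2022)

\bibitem{raya23}
Raya, R., Hamza, J., Kun\v{c}ak, V.: On the complexity of convex and reverse
convex prequadratic constraints. In: LPAR (2023)

\bibitem{tarasov}
Tarasov, S.P., Khachiyan, L.G.: Bounds of solutions and algorithmic complexity
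of systems of convex Diophantine inequalities. Soviet Math. Dokl. \textbf{22}
(1980)

\bibitem{yessenov}
Yessenov, K., Piskac, R., Kun\v{c}ak, V.: Collections, cardinalities, and
relations. In: VMCAI (2010)

\end{thebibliography}
\end{document}
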